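\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\newcommand{\cov}{\mathbf{c}}
\newcommand{\stg}{\mathbf{s}}
\newcommand{\msg}{\mathbf{m}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\KL}[2]{\mathcal{D}(#1\parallel #2)}

\title{A Rescaling Proof of the Information-Theoretic Bound for Steganography with Gaussian Covers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A steganographer wants to embed as much data as possible while keeping the stego object close to the cover in Kullback--Leibler (KL) divergence.
For a nonsingular Gaussian cover and an additive message independent of it, El-Arsh \emph{et al.} expressed the maximum embedding rate and the optimal message distribution through the WrightOmega function.
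This paper gives a short proof of their theorem.
The stego object is shrunk until its entropy equals that of the cover, and its energy is written down before and after.
The resulting identity yields the upper bound, its attainment and the uniqueness of the optimizer, for every cover size and over all message distributions.
No Lagrangian, maximum-entropy theorem or auxiliary density is needed.
The same shrunken object gives a short analysis of minimum distance decoding.
With a secret codebook, the full rate is achieved with vanishing average error probability as the cover grows.
For lattice-quantized covers, the result is recovered as the quantization step tends to zero.
\end{abstract}

\section{Introduction}

Steganography hides a message by perturbing a cover object such as an image or a video.
A stronger perturbation carries more data but is easier for a warden to notice.
The basic question is therefore how large the embedding rate can be at a prescribed level of undetectability.

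El-Arsh, Abdelaziz, Elliethy, Aly and Gulliver \cite{source} answered this question for a correlated Gaussian cover of $n$ elements to which an independent coded message is added.
If the KL divergence from stego to cover may not exceed $2\epsilon^2$, the largest mutual information between message and stego object is $\frac n2\ln a$, where $a>1$ solves $a-\ln a=1+4\epsilon^2/n$.
The optimal message is a zero mean Gaussian vector whose covariance is $a-1$ times that of the cover.

The existing arguments for this bound either solve a variational problem or construct a second density against which the stego density is compared.
In this paper, the stego object $\stg$ is simply rescaled.
Normalize the cover to have the standard Gaussian density $\phi$, let $I$ be the mutual information, and let $D=\KL{p_s}{\phi}$.
Dividing $\stg$ by $e^{I/n}$ gives a vector $\y$ with the entropy of the cover, and the definition of KL divergence then shows that
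\[
n+2I+2D=\Ex|\stg|^2=e^{2I/n}\big(n+2\KL{p_y}{\phi}\big).
\]
The solution of the optimization problem can be read from this line.
Discarding the last divergence gives the bound together with the equation for $a$.
Setting it to zero gives the optimizer and shows that it meets the constraint.

The rest of the paper is arranged as follows.
Section~\ref{sec:prev} reviews the earlier proofs.
Sections~\ref{sec:model} and~\ref{sec:cover} fix the problem and the cover model.
The theorem is proved in Section~\ref{sec:main}, and Section~\ref{sec:ach} treats decoding.
Section~\ref{sec:srl} derives the Square Root Law (SRL) and the achievability of the full rate for large $n$.
Section~\ref{sec:disc} compares the proofs, and Section~\ref{sec:conc} concludes.
Quantization is handled in the Appendix.

\section{Related Work}\label{sec:prev}

In \cite{source}, which extends \cite{conf}, the problem is first reduced to Gaussian stego objects.
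This step imports a variational theorem (see \cite{yan} for results of this type) and extends it to nonzero means.
The mean and covariance are then found from the stationarity conditions of a matrix Lagrangian, and achievability is argued by joint typicality.

The same problem arises in covert communication, with the cover playing the part of the noise.
The SRL for white Gaussian noise is due to Bash, Goeckel and Towsley \cite{bash}, and its constant was found by Wang, Wornell and Zheng \cite{wwz}.
Bouette, Luzzi and Wang \cite[Theorem 1]{blw1} extended the constant to any nonsingular covariance by whitening, a step that is also used here.

The shortest earlier routes to the bound that we know of are two lemmas of Bouette, Luzzi and Wang, and these are the closest prior work.
In \cite[Lemma 1]{blw1}, the output is compared with a moment-matched density, which gives one inequality for the entropy and another for the divergence.
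This maximum-entropy approach is also taken in the recent work \cite[Lemma 4]{ahmadi}.
In \cite[Lemma 2]{blw2}, the output is compared with a normalized power of the noise density, which is shown to maximize entropy at a given divergence.
Both lemmas are stated for scalars, but their proofs carry over to vectors.
Each introduces a family of densities whose entropy and divergence are computed and whose parameter is then fitted to the constraint.

The tools used below are not new.
Lemma~\ref{lem:energy} is the usual splitting of cross-entropy into entropy and divergence.
Improving an entropy inequality by a dilation is a standard device for logarithmic Sobolev inequalities; see, e.g., \cite{es}.
The decoding analysis follows the random coding union bound \cite{ppv}, combined with Chebyshev's inequality as in \cite{wwz,blw1}.
Giving up a small fraction of transmissions to enlarge the payload is also a known idea; see \cite{blb} for covert communication under an average error criterion.

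\section{System Model and Problem Statement}\label{sec:model}

The sender $\mathbf A$ adds a coded message $\msg\in\mathbb R^n$ to a cover $\cov\in\mathbb R^n$ and transmits $\stg=\cov+\msg$.
As in \cite{source}, $\msg$ and $\cov$ are independent.
The receiver $\mathbf B$ and the eavesdropper $\mathbf E$ know the cover distribution but not its realization.
We write $p_c$ and $p_s$ for the cover and stego densities, $P_m$ for the distribution of $\msg$, $h$ for differential entropy, $|\cdot|$ for the Euclidean norm and $\Id$ for the identity matrix.
Information is measured in nats per cover object.

A \emph{code} of size $\mathcal K$ forms $\msg$ from a message $\mathbf x$, uniform on $\mathcal K$ values, and a secret key $\mathbf k$ shared by $\mathbf A$ and $\mathbf B$.
The variables $\mathbf x$, $\mathbf k$ and $\cov$ are independent, and $\mathbf k$ may be an entire random codebook.
The decoder sees $(\stg,\mathbf k)$.
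Its error probability $P_B$ and the density $p_s$ are averaged over $\mathbf x$ and $\mathbf k$.

\subsection{Problem Statement}

For a test used by $\mathbf E$ with false alarm and miss probabilities $\alpha$ and $\beta$, let $P_D=1-\alpha-\beta$.
This is at most the total variation distance between the two hypotheses.
If $P_s$ and $P_c$ are the distributions of the stego and cover after any common quantizer, then Pinsker's inequality and data processing \cite{ct} give
\begin{equation}\label{eq:pinsker}
P_D\le\sqrt{\tfrac12\KL{P_s}{P_c}}\le\sqrt{\tfrac12\KL{p_s}{p_c}}.
\end{equation}
The outer inequality also holds without quantization.
For a given $\epsilon>0$, the problem is
\begin{equation}\label{eq:problem}
\max_{P_m}\ I(\msg;\stg)\qquad\text{s.t.}\qquad\KL{p_s}{p_c}\le2\epsilon^2,
\end{equation}
where $I(\msg;\stg)=h(\stg)-h(\cov)$ by independence.

\section{Stochastic Multimedia Model}\label{sec:cover}

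In \cite{source}, multimedia is modeled by a Gibbs field with quadratic potentials, which leads to a quantized Gaussian vector.
The main theorem there solves \eqref{eq:problem} for the underlying continuous densities, and quantized entropies are replaced by their high resolution approximations.
We adopt the same model, $\cov\sim\Nor(\mu_c,\Sigma_c)$.
The Appendix proves that the approximation becomes exact as the quantization step vanishes.

Apply $z\mapsto\Sigma_c^{-1/2}(z-\mu_c)$ to $\cov$ and $\stg$, and $z\mapsto\Sigma_c^{-1/2}z$ to $\msg$.
These invertible maps preserve the relation $\stg=\cov+\msg$, the mutual information and the divergence.
All proofs are written in the new coordinates, in which the cover density is
\[
\phi(z)=\kappa\,e^{-|z|^2/2}
\]
for a constant $\kappa$ whose value is not needed.

\section{Main Results}\label{sec:main}

The assumptions are as follows.
\begin{itemize}
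\item The cover is $\Nor(\mu_c,\Sigma_c)$ with $\Sigma_c$ positive definite.
\item The coded message is independent of the cover. Its distribution is otherwise arbitrary, and need not have a density or any moments.
\end{itemize}

\subsection{Solution of \eqref{eq:problem}}

The function $t-1-\ln t$ increases strictly from $0$ to $\infty$ on $[1,\infty)$, so there is exactly one $a>1$ with
\begin{equation}\label{eq:a}
\tfrac n2(a-1-\ln a)=2\epsilon^2 .
\end{equation}
Equivalently, $-ae^{-a}=-e^{-1-4\epsilon^2/n}$, so $-a$ is a value of the lower real branch $\mathcal W_{-1}$ of the Lambert function.
The WrightOmega function $W$ satisfies $W(u-i\pi)=\mathcal W_{-1}(-e^{u})$ for real $u<-1$ by definition \cite{omega}.
Hence
\[
a=-W\Big(-\frac{4\epsilon^2}{n}-1-i\pi\Big).
\]

\begin{lemma}\label{lem:energy}
If $\y$ has a bounded density $p_y$ and $\Ex|\y|^2<\infty$, then
\begin{equation}\label{eq:energy}
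\Ex|\y|^2=n+2\big(h(\y)-h(\cov)\big)+2\KL{p_y}{\phi},
\end{equation}
and all terms are finite.
\end{lemma}
\begin{proof}
The divergence is finite because $\ln(p_y/\phi)$ is at most a constant plus $|z|^2/2$.
By definition, $\KL{p_y}{\phi}=-h(\y)-\ln\kappa+\frac12\Ex|\y|^2$.
Subtract the same equation for $\y=\cov$.
\end{proof}

\begin{theorem}[{cf.\ \cite[Theorem 1]{source}}]\label{th:main}
Under the above assumptions, the following hold for every $n\ge1$ and $\epsilon>0$.
\begin{enumerate}
\item Problem \eqref{eq:problem} has the unique solution
\[
P_m=\Nor\big(0,(a-1)\Sigma_c\big),
\]
and this solution guarantees $P_D\le\epsilon$.
\item The maximum embedding rate is $I^*=\frac n2\ln a$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $I=I(\msg;\stg)$ and $D=\KL{p_s}{\phi}$.
Lemma~\ref{lem:energy} applies to every feasible $\stg$.
Indeed $p_s\le\kappa$, and integrating Young's inequality $uv\le u\ln u+e^v$ against $\phi$, with $u=p_s/\phi$ and $v=|z|^2/4$, gives $\frac14\Ex|\stg|^2\le D+2^{n/2}$.

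Now let $\stg$ be any stego object with $\Ex|\stg|^2<\infty$, and put
\[
t=e^{2I/n}\ge1,\qquad \y=\stg/\sqrt t .
\]
Then $h(\y)=h(\stg)-I=h(\cov)$.
Applying \eqref{eq:energy} to both sides of $\Ex|\stg|^2=t\,\Ex|\y|^2$ gives
$n+n\ln t+2D=t\big(n+2\KL{p_y}{\phi}\big)$, that is,
\begin{equation}\label{eq:key}
\boxed{\,D=\tfrac n2(t-1-\ln t)+t\,\KL{p_y}{\phi}.\,}
\end{equation}

If $D\le2\epsilon^2$, then comparing \eqref{eq:key} with \eqref{eq:a} shows that $t\le a$, i.e., $I\le I^*$.
Equality forces $p_y=\phi$, so that $\stg\sim\Nor(0,a\,\Id)$.
Dividing the characteristic function of $\stg$ by that of $\cov$ then gives $\msg\sim\Nor(0,(a-1)\Id)$.

Conversely, this $\msg$ makes $\stg$ distributed as $\sqrt a\,\cov$.
Thus $t=a$ and $p_y=\phi$, and \eqref{eq:key} reads $D=2\epsilon^2$.
In the original coordinates its covariance is $(a-1)\Sigma_c$, and $P_D\le\epsilon$ by \eqref{eq:pinsker}.
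\end{proof}

\section{Achievability}\label{sec:ach}

We next relate $I^*$ to the number of messages that $\mathbf B$ can decode.
Distances are Euclidean in the normalized coordinates.

\begin{theorem}\label{th:code}
Under the assumptions of Theorem~\ref{th:main}, the following hold.
\begin{enumerate}
\item Every code that meets the constraint in \eqref{eq:problem} satisfies
\[
(1-P_B)\ln\mathcal K\le I^*+\ln2 .
\]
\item A secret codebook of $\mathcal K$ independent draws from the optimal $P_m$ meets the constraint. With minimum distance decoding, for every $\gamma>0$,
\begin{equation}\label{eq:pb}
P_B\le\frac{2I^*}{\gamma^2}+\mathcal K\,e^{\gamma-I^*}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1) follows from Fano's inequality \cite{ct} and
\[
I(\mathbf x;\stg\mid\mathbf k)\le I(\mathbf x,\mathbf k;\stg)\le I(\msg;\stg)\le I^* .
\]

For part 2), the transmitted codeword has the optimal distribution, so $D=2\epsilon^2$.
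By symmetry, suppose that $\stg=\cov+\msg_1$, and again let $\y=\stg/\sqrt a$.
For $j\ne1$, the average of $\phi(\stg-\msg_j)$ over $\msg_j$ is $p_s(\stg)=e^{-I^*}\phi(\y)$.
Markov's inequality therefore gives
\[
\Pr\big(|\stg-\msg_j|\le|\cov|\ \big|\ \cov,\msg_1\big)
\le e^{-I^*}\frac{\phi(\y)}{\phi(\cov)}=e^{L-I^*},
\]
where $L=\frac12\langle\cov-\y,\cov+\y\rangle$.
By the union bound,
\[
P_B\le\Pr(L>\gamma)+\mathcal K\,e^{\gamma-I^*}.
\]
The vectors $\cov$ and $\y$ are jointly Gaussian, each is standard, and their cross-covariance is $a^{-1/2}\Id$.
Hence $\cov-\y$ and $\cov+\y$ are independent, with covariances $2(1\mp a^{-1/2})\Id$, and
\[
\Ex L^2=n(1-1/a)\le n\ln a=2I^*.
\]
Chebyshev's inequality gives \eqref{eq:pb}.
\end{proof}

\section{Relationship to the SRL}\label{sec:srl}

With $u=\ln a>0$, equation \eqref{eq:a} becomes $e^u-1-u=4\epsilon^2/n$.
The left side lies between $u^2/2$ and $u^2e^u/2$.
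The first bound gives $u\le\epsilon\sqrt{8/n}$, and the second gives $u\ge\epsilon\sqrt{8/n}\,(1-u/2)$.
Since $I^*=nu/2$, it follows that
\begin{equation}\label{eq:srl}
\epsilon\sqrt{2n}-2\epsilon^2\le I^*\le\epsilon\sqrt{2n}.
\end{equation}
This is the SRL, with the constant found in \cite{wwz,blw1}.
It also gives the operational form of part 2) of Theorem~\ref{th:main}.

\begin{cor}\label{cor:ach}
Fix $\epsilon>0$ and let $n\to\infty$, with any nonsingular Gaussian cover for each $n$.
Among codes that meet the constraint in \eqref{eq:problem}:
\begin{enumerate}
\item $P_B\to0$ implies $\ln\mathcal K\le(1+o(1))I^*$;
\item the Gaussian codebook of Theorem~\ref{th:code} achieves $P_B\to0$ with $\ln\mathcal K=(1-o(1))I^*$;
\item there are codes with $\ln\mathcal K\ge I^*$ and $P_B=O(n^{-1/6})$.
\end{enumerate}
\end{cor}

\begin{proof}
By \eqref{eq:srl}, $I^*\sim\epsilon\sqrt{2n}$, so 1) follows from part 1) of Theorem~\ref{th:code}.
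For 2), take $\gamma=n^{1/3}$ and $\mathcal K=\lceil e^{I^*-2\gamma}\rceil$ in \eqref{eq:pb}.

For 3), let $n\ge64$, $q=n^{-1/6}\le\frac12$ and $\mathcal K=\lceil e^{I^*}\rceil$.
With probability $q$, $\mathbf A$ embeds nothing.
Otherwise it uses the Gaussian codebook designed for $\epsilon'=\epsilon/\sqrt{1-q}$.
By convexity of the divergence, $D\le(1-q)\,2\epsilon'^2=2\epsilon^2$.
Let $J$ be the maximum rate for $\epsilon'$.
Since $(1+q/2)\epsilon\le\epsilon'\le\sqrt2\,\epsilon$, \eqref{eq:srl} gives
\[
I^*+\epsilon n^{1/3}/\sqrt2-4\epsilon^2\le J\le2\epsilon\sqrt n .
\]
Then \eqref{eq:pb}, with $J$ in place of $I^*$ and $\gamma=\epsilon n^{1/3}/2$, yields
\[
P_B\le q+\frac{16}{\epsilon}\,n^{-1/6}+2e^{4\epsilon^2-\epsilon n^{1/3}/5}.\qedhere
\]
\end{proof}

Part 3) covers, in particular, the rates $R\le I^*-2\epsilon$ considered in \cite[Sec.~VI]{source}.

\section{Discussion}\label{sec:disc}

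Identity \eqref{eq:key} splits the detectability of an embedding into two parts.
The first depends only on the rate and cannot be avoided.
The second is the penalty for producing a stego object that is not a dilated copy of the cover.

Apart from the check that $\Ex|\stg|^2$ is finite, the optimization uses only the scaling rule for $h$ and the fact that a divergence is positive unless the two distributions agree.
That fact also underlies the lemmas in \cite{blw1,blw2}, and no new inequality is claimed here.
The simplification lies in the steps that are removed.
\begin{itemize}
\item Relative to \cite{source}, there is no reduction to Gaussian stego objects and no matrix differentiation. Global optimality is obtained directly.
\item Relative to \cite{blw1,blw2}, no comparison density is chosen or normalized, and no formula for the entropy or divergence of such a density is derived. The scale is dictated by $I$ itself, so the function in \eqref{eq:a} appears without the optimizer being guessed.
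\item Feasibility and uniqueness of the optimizer need no further evaluation of a divergence, because \eqref{eq:key} is an equality.
\item The error bound \eqref{eq:pb} needs neither typical sets nor a limiting argument. Its variance term comes from a product of two independent Gaussian vectors.
\end{itemize}

The direction of the divergence matters.
For the optimizer of Theorem~\ref{th:main}, $\KL{p_c}{p_s}=\frac n2(1/a-1+\ln a)$, which is strictly below $2\epsilon^2$ because $2\ln a<a-1/a$.
The same message distribution thus satisfies the reversed constraint considered in \cite[Lemma 2]{source}.
It is not optimal for that constraint, since $a$ could be increased slightly.

\section{Conclusion}\label{sec:conc}

The maximum embedding rate for a nonsingular Gaussian cover with independent additive embedding was derived from one identity, obtained by shrinking the stego object to the entropy of the cover.
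The identity holds for every cover size and also determines the unique optimal message distribution.
With a secret codebook, this rate is achievable with vanishing average error probability as the cover grows.

\section*{Appendix\\ Quantized Covers}

This appendix justifies the high resolution approximation of Section~\ref{sec:cover}.
None of the preceding proofs depends on it.

In the original coordinates, let $Q$ round to the lattice $\Delta\mathbb Z^n$ using half-open cubes.
Let the cover be $C=Q(\cov)$, let $\msg$ be lattice-valued and independent of $\cov$, and let $S=C+\msg$.
Then $S=Q(\stg)$ with $\stg=\cov+\msg$.
Put
\[
I_\Delta=I(\msg;S)=H(S)-H(C),\qquad D_\Delta=\KL{P_S}{P_C}.
\]
The lattice is not clipped, and as in \cite{source} no exact formula is proved for a fixed step $\Delta$.

\begin{prop}
Fix $n$, $\epsilon$, $\mu_c$ and a positive definite $\Sigma_c$.
As $\Delta\to0$, the supremum of $I_\Delta$ subject to $D_\Delta\le2\epsilon^2$ tends to $I^*$.
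Any feasible messages with $I_\Delta\to I^*$ converge in distribution to $\Nor(0,(a-1)\Sigma_c)$.
\end{prop}

\begin{proof}
In the normalized coordinates, the cells have a common volume and a common diameter $\eta=O(\Delta)$, and we may assume $\eta\le1$.
Let $I$, $D$, $t$ and $\y$ refer to $\stg$, as in the proof of Theorem~\ref{th:main}.

We first compare the discrete and continuous quantities.
Let $w$ be the minimum of $|z|^2/4$ over the closure of a cell.
Young's inequality with $u=P_S/P_C$ and $v=w$ gives $\Ex w(S)\le2\epsilon^2+2^{n/2}$ for feasible $\msg$.
As $|\stg|\le2\sqrt{w(S)}+1$, the energy $\Ex|\stg|^2$ is bounded uniformly in $\Delta$ and $\msg$.
If $f(z)$ is the average of $\phi$ over the cell containing $z$, then $|\ln f(z)-\ln\phi(z)|\le\eta(|z|+1)$.
Moreover,
\begin{align*}
I_\Delta+D_\Delta&=\Ex\ln f(\cov)-\Ex\ln f(\stg),\\
I+D&=\Ex\ln\phi(\cov)-\Ex\ln\phi(\stg),
\end{align*}
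so the two sums differ by $O(\eta)$.
Data processing gives $I_\Delta\le I$ and $D_\Delta\le D$.
Therefore
\begin{equation}\label{eq:close}
I=I_\Delta+O(\eta),\qquad D=D_\Delta+O(\eta),
\end{equation}
uniformly over feasible $\msg$.

By \eqref{eq:key} and \eqref{eq:close}, $t\le a+o(1)$ uniformly, which gives the upper bound.
If $I_\Delta\to I^*$, then $t\to a$, and \eqref{eq:key} gives $\KL{p_y}{\phi}\to0$.
By Pinsker's inequality, $\stg$ converges in distribution to $\Nor(0,a\,\Id)$.
Dividing characteristic functions and applying L\'evy's continuity theorem gives the stated limit for $\msg$.

For the lower bound, fix $1<b<a$ and obtain $\msg$ by rounding $\mathbf g\sim\Nor(0,(b-1)\Id)$ to the message lattice.
Then $|\msg-\mathbf g|\le\eta$, so $\Ex|\stg|^2\to nb$.
By joint convexity of the divergence,
\[
\KL{p_s}{\Nor(0,b\,\Id)}\le\tfrac12\Ex|\msg-\mathbf g|^2\to0 .
\]
Applying \eqref{eq:energy} to $\stg/\sqrt b$ gives $I\to\frac n2\ln b$.
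Applying it to $\stg$ gives $D\to\frac n2(b-1-\ln b)<2\epsilon^2$.
Thus $\msg$ is feasible for small $\Delta$, and $I_\Delta\to\frac n2\ln b$ by \eqref{eq:close}.
Finally, let $b\uparrow a$.
\end{proof}

The decoding bound transfers in the same way.
Fix $n$ and $\mathcal K$, take the Gaussian codebook of Theorem~\ref{th:code}, scale it by $\sqrt{(b-1)/(a-1)}$ and round it.
This code is feasible for small $\Delta$, as just shown.
As $\Delta\to0$ and then $b\uparrow a$, the distances compared by the decoder converge almost surely to those of the unquantized code, for which ties have probability zero.
Hence $P_B$ converges to the error probability bounded in \eqref{eq:pb}.

\begin{thebibliography}{99}

\bibitem{source}
H.~Y. El-Arsh, A.~Abdelaziz, A.~Elliethy, H.~A. Aly, and T.~A. Gulliver, ``Information-theoretic bounds for steganography in multimedia,'' arXiv:2207.04521, 2022.

\bibitem{conf}
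H.~Y. El-Arsh, A.~Abdelaziz, A.~Elliethy, and H.~A. Aly, ``Information-theoretic limits for steganography in multimedia,'' arXiv:2111.04960, 2021.

\bibitem{yan}
S.~Yan, Y.~Cong, S.~Hanly, and X.~Zhou, ``Gaussian signalling for covert communications,'' arXiv:1807.00719, 2018.

\bibitem{bash}
B.~A. Bash, D.~Goeckel, and D.~Towsley, ``Limits of reliable communication with low probability of detection on AWGN channels,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~31, no.~9, pp.~1921--1930, 2013.

\bibitem{wwz}
L.~Wang, G.~W. Wornell, and L.~Zheng, ``Fundamental limits of communication with low probability of detection,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~6, pp.~3493--3503, 2016.

\bibitem{blw1}
C.~Bouette, L.~Luzzi, and L.~Wang, ``Covert communication over two types of additive noise channels,'' arXiv:2303.11697, 2023.

\bibitem{ahmadi}
H.~Ahmadi, C.~Deppe, B.~A. Bash, and E.~A. Jorswieck, ``Square-root law for covert communication with warden-favorable side information,'' arXiv:2607.14013, 2026.

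\bibitem{blw2}
C.~Bouette, L.~Luzzi, and L.~Wang, ``Covert communication over additive-noise channels,'' arXiv:2402.16475, 2024.

\bibitem{es}
A.~Eskenazis and Y.~Shenfeld, ``Intrinsic dimensional functional inequalities on model spaces,'' arXiv:2303.00784, 2023.

\bibitem{ppv}
Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~5, pp.~2307--2359, 2010.

\bibitem{blb}
C.~Bouette, L.~Luzzi, and M.~Bloch, ``Covert capacity of AWGN channels under average error probability,'' arXiv:2506.14483, 2025.

\bibitem{ct}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.

\bibitem{omega}
R.~M. Corless and D.~J. Jeffrey, ``The Wright $\omega$ function,'' in \emph{Artificial Intelligence, Automated Reasoning, and Symbolic Computation}, LNCS 2385. Springer, 2002, pp.~76--89.

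\end{thebibliography}

\end{document}
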